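# How Far Can Data Customization Discriminate? Large-Sample Limits for Information-Gain Buyers with Many Contexts

Claude

*Autonomous unpublished manuscript*

> "The very use of the information in any productive way is bound to reveal it, at least in part." — K. J. Arrow (1962)

## Abstract

How much price discrimination does data customization allow when a buyer must predict at many contexts? We study this question for information-gain valuations. The seller may apply any randomized processing to her $n$ records, and $n\to\infty$ with the model and a finite list of prediction tasks fixed.

Consider $d$-dimensional Bayesian linear regression with well-conditioned data, where each task is a generic context or a context distribution with bounded density. We show that the normalized value profiles the seller can produce converge to an explicit polytope. This determines the optimal revenue from every finite population to first order. When buyers want arbitrary subsets of $N\ge d$ generic contexts, we find the limiting prior-free share of first-best revenue exactly. It always exceeds $1-1/d$, whereas linear-Gaussian processing yields about $1/\log N$ for large $N$.

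If instead every task has a bounded density, posting one price for the raw data is optimal to first order. In linear regression, customization then gains $O(\log\log n)$, and this order is sharp. First-order optimality also holds in every real-analytic regression model with an intercept, compact parameter and input boxes, and a bounded prior density, including tanh networks.

## 1 Introduction

A data seller can turn one dataset into many products, each useful to one buyer and nearly useless to the others. Ai, Lyu, Wang, Yang and Xu (2024) formalized this power in Bayesian linear regression. Their buyer has one private context $x$ and values data by the information it gives about $\langle x,\beta\rangle$. Their mechanisms extract all or nearly all of his surplus. They conclude that data markets may need regulation, and they ask what carries over to other learning models.

A buyer with one context is an easy case. With abundant well-conditioned data, all such buyers have nearly the same willingness to pay, and each is served by a single linear statistic. But models are usually trained for repeated use, and buyers differ in how much they use them. Once a buyer needs $d$ linearly independent predictions, answering them reveals the whole fitted model. His product is then just as useful to a heavier user, and it is no longer clear that customization achieves anything.

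The answer depends on which of two kinds of task a buyer has.

- **[exact task]** He knows the context before he buys, as when forecasting demand at an existing store.
- **[diffuse task]** The context is drawn later from a distribution with a density, as when scoring future customers.

### 1.1 Our Contributions

Throughout, value means information gain. Limits are taken as $n\to\infty$, with the model, the tasks and a finite set of buyer types fixed.

**A complete first-order description of what can be sold.** For linear regression with well-conditioned data and any mixture of generic exact tasks and diffuse tasks, we determine all achievable value profiles (Theorem 1). In particular, the seller can deliver a fraction $1-1/d$ of the full value on *any* subset of the exact tasks and a vanishing fraction on all other tasks. She does so by adding structured noise to the least-squares estimate.

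**Diffuse tasks cannot be separated.** In linear regression, every product is worth almost as much at every context as it is on a diffuse task. The gap is at most $\log\log n+O(1)$, out of a total value of $\frac12\log n$, and this is attained (Theorem 2). An $o(\log n)$ gap holds in all real-analytic models with an intercept, compact domains and a bounded prior density (Theorem 3). No identifiability assumption is needed.

**Optimal pricing.** In these settings the optimal revenue is, to first order, the value of a linear program (Theorem 4). We solve the prior-free problem in which a buyer wants an unknown subset of $N$ tasks (Theorem 5).

| Tasks | Processing | Limiting share of first-best revenue |
|---|---|---|
| generic exact, linear model | arbitrary | above $1-1/d$, tending to $1-1/d$ as $N\to\infty$ |
| generic exact, linear model | linear-Gaussian | $(1+o(1))/\log N$ as $N\to\infty$ |
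| diffuse, linear or analytic model | arbitrary | $1/(1+\frac12+\dots+\frac1N)$ |

The last share is what a random posted price earns for an ordinary physical good.

### 1.2 Related Works

**Selling data and information:** We adopt the valuation and the two customization regimes of Ai et al. (2024). Segura-Rodriguez (2021) and Li et al. (2025) study buyers with one forecasting target and quadratic loss. Li et al. show that scalar Gaussian experiments suffice in their Gaussian setting, and they characterize full surplus extraction. In our setting, Gaussian experiments lose an unbounded factor.

Bergemann, Bonatti and Smolin (2018) design menus of experiments. Bergemann et al. (2022) and Kuwahara, Shimizu and Yago (2026) ask when selling full information is optimal or nearly so. The latter also report a result of Hoxha that one price is optimal when spillovers across projects are perfect. We prove that nearly perfect spillovers are unavoidable for diffuse tasks.

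**Interference alignment:** Our noise uses the monomial construction of Cadambe and Jafar (2008), in the real form of Motahari et al. (2014). The closest result is due to Khisti (2011), who obtained $1-1/M$ secure degrees of freedom for a compound wiretap channel with $M$ antennas. Our fraction $1-1/d$ is the same phenomenon. We add the full value region, with a matching converse, and the mechanism design. Wu, Shamai and Verdú (2015) relate alignment to information dimension.

**Projection theorems:** Theorem 2 is an entropy relative of Marstrand's (1954) theorem. Its proof adapts the pair-counting arguments of Kaufman (1968) and Córdoba (1977), and its sharpness uses the Besicovitch-type set of Keich (1999). Theorem 3 rests on a maximal inequality of Zahl (2023), the one deep result that we use without proof.

## 2 The Value Region of Data Production

### 2.1 The Context: Models, Tasks and Buyers

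The seller has a dataset $D$ of $n$ records $(\hat x_i,y_i)$, where $y_i=f_\beta(\hat x_i)+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,1)$. The prior on $\beta\in\mathbb R^d$, $d\geq 2$, is common. Under *perfect customization* she chooses the inputs, possibly adaptively. Under *limited customization* they are given. All our results hold in both regimes. We consider two models.

- **Linear model.** Here $f_\beta(x)=\langle x,\beta\rangle$ and $\beta\sim\mathcal N(0,I_d)$. Contexts are unit vectors and $\|\hat x_i\|\le1$. The given design satisfies $X^TX\succeq cnI$ for a fixed $c>0$.
- **Analytic model.** Here $f_\beta(x)=\beta_1+\phi(\beta_2,\dots,\beta_d;x)$. The prior has a bounded density on a compact box $\Theta$. Contexts and inputs lie in a compact box $\Omega\subset\mathbb R^p$, and $f$ is real-analytic on a neighborhood of $\Theta\times\Omega$. The given inputs are independent and uniform on $\Omega$.

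Under perfect customization the seller can choose these designs too, and "raw data" refers to them. The analytic model covers polynomial regression. It also covers neural networks with bounded weights, an output bias, and tanh, sigmoid or GELU activations.

A *data production process* (DPP) collects the data and releases any randomized function $S$ of it. Write $T_x=f_\beta(x)$. The value of $S$ at context $x$ is the expected entropy reduction
$$\mathtt V(S;x)=I(T_x;S).$$
This is the information gain of Ai et al., and it equals their log-variance formula when the prior and posteriors are Gaussian.

**Definition 1 (Tasks).** A *task* is a distribution $\nu$ over contexts, with value $\mathtt V(S;\nu)=\int\mathtt V(S;x)\,d\nu(x)$. It is *exact* if it is a point mass. It is *diffuse* if it has a bounded density on the sphere or on $\Omega$. A family of exact tasks in the linear model is *generic* if its contexts can be rescaled so that all their coordinates are algebraically independent over $\mathbb Q$.

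Almost every finite family is generic. The value $\mathtt V(S;\nu)$ is the gain in logarithmic score of a buyer who buys $S$, then observes $x\sim\nu$, and then forecasts $T_x$.

Fix tasks $\nu_1,\dots,\nu_N$. A buyer's private *type* is a workload $w\in\mathbb R_+^N$, and his value for $S$ is $\sum_jw_j\mathtt V(S;\nu_j)$.

**Convenient Notations.** Put $\delta=n^{-1/2}$, $L=\frac12\log n$ and $[z]=\lfloor z/\delta\rfloor$. We write $H$ for Shannon entropy and $h$ for differential entropy. Implied constants never depend on $n$, and in statements about all DPPs they do not depend on the DPP.

**Definition 2 (Value Region).** The *value region* $\mathcal R_n\subset\mathbb R^N$ consists of the vectors $(\mathtt V(S;\nu_j)/L)_{j\le N}$ over all DPPs.

The region contains $0$. It is convex, because the seller can run a public lottery over DPPs.

### 2.2 From Data Values to Projections

With $n$ records, only the digits of a prediction down to precision $\delta$ matter.

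**Lemma 1 (Rounding).** *In both models, uniformly over DPPs and contexts,*
$$H([T_x])=L+O(1),\qquad 0\le \mathtt V(S;x)-I([T_x];S)\le O(1).$$
*In the linear model the last bound is $1/2$. In particular, $\mathtt V(S;x)=L-H([T_x]\mid S)+O(1)$.*

In the linear model the seller can also choose the shape of the remaining uncertainty. Let $\hat\beta$ be the least-squares estimate from the raw data.

**Lemma 2 (Noise Addition).** *In the linear model, let $(\xi,W)$ be independent of $(\beta,D)$, where $W\in\mathbb R^d$ and $\|W\|=O(1)$. Then $S=(\xi,\hat\beta+W)$ satisfies, uniformly in $x$,*
$$\mathtt V(S;x)=L-H([\langle x,W\rangle]\mid\xi)+O(1).$$

A product is therefore valuable in exactly the directions in which its noise has a small projection.

**Example 1.** Let $d=2$, and let $W$ be uniform on a square grid of spacing $n^{-1/4}$ in $[0,1]^2$. In any fixed rational direction, the grid projects to about $n^{1/4}$ points, so the value is $L/2+O(1)$. In the direction $(1,\sqrt2)$, it projects to about $n^{1/2}$ points with gaps of order at least $\delta$, so the value is $O(1)$.

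## 3 The Power of Customization: The Value Region of Linear Regression

**Theorem 1 (The Value Region).** *In the linear model, suppose that every task is exact or diffuse, and that the exact tasks are generic. Then $\mathcal R_n$ converges in Hausdorff distance to the polytope $\mathcal P$ of all $a\in[0,1]^N$ for which some $\ell\in[0,1]$ satisfies:*

1. *$a_j\ge\ell$ for every exact task $j$;*
2. *$a_j=\ell$ for every diffuse task $j$;*
3. *$\sum_{j\in J}a_j\le d-1+\ell$ for every set $J$ of $d$ exact tasks.*

We call $\ell$ the *leak*, since every task receives at least this fraction of the full value. Condition 3 says that a buyer who can predict well on a basis can predict well everywhere. For generic exact tasks, the theorem shows that this is the only obstruction.

The region is attained by lotteries over the raw data and the following products.

> **Algorithm 1: The Aligned-Noise DPP**
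>
> **Input:** a finite set $G\subset\mathbb R^d$ with $|G|\ge2$.
>
> 1. Set $m=\lceil L/\log|G|\rceil$.
> 2. Independently draw $g_1,\dots,g_m$ uniformly from $G$ and $\xi_1,\dots,\xi_m$ uniformly from $[0,1/m]$.
>
> **Output:** $\xi$ and $\hat\beta+\sum_k\xi_kg_k$.

The set $G$ is chosen to collapse along the intended contexts and to project injectively along the others, like the grid in Example 1.

## 4 The Limits of Customization: Diffuse Tasks

Condition 2 of Theorem 1 follows from a bound that holds for every $n$.

**Theorem 2 (Leakage in Linear Regression).** *In the linear model, suppose that a task $\nu$ and a number $B\ge1$ satisfy*
$$\nu\{x:|\langle x,u\rangle|\le r\}\le B(r+\delta)\quad\text{for all unit }u\text{ and }r\ge0.\tag{1}$$
*Then, for every DPP and every context $x_0$,*
$$\mathtt V(S;\nu)\le\mathtt V(S;x_0)+\log\big(B(L+4)\big)+5.$$
*Conversely, for every $d\ge2$ there are diffuse tasks $\nu_1,\nu_2$ and DPPs $S_n$ with $\mathtt V(S_n;\nu_1)\ge\log L-O(1)$ and $\mathtt V(S_n;\nu_2)=O(1)$.*

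Every diffuse task satisfies (1) with $B$ independent of $n$, however small its support. Any fixed blurring of the contexts therefore removes the seller's first-order power to separate them. This conclusion does not depend on linearity.

**Theorem 3 (Leakage in Analytic Models).** *In the analytic model, fix a diffuse task $\nu$ and an arbitrary task $\nu'$. Then, uniformly over DPPs,*
$$\mathtt V(S;\nu)\le\mathtt V(S;\nu')+o(L).$$
*The raw data has $\mathtt V(D;\nu)\ge L-O(\log L)$. Hence, if all tasks are diffuse, $\mathcal R_n$ converges to $\mathcal P=\{\ell\mathbf 1:0\le\ell\le1\}$.*

For example, consider data labeled by a tanh network. No processing of it can keep a constant fraction of the information on one open set of inputs and give a vanishing fraction on another.

## 5 Optimal Pricing of Data Production

A mechanism assigns a DPP and a payment $t(w)$ to each report $w$. It must be incentive compatible (IC) and individually rational (IR). In the settings above, the first-best revenue from type $w$ is $(\|w\|_1+o(1))L$.

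A *population* is a finitely supported distribution $\pi$ over types. Let $\mathrm{OPT}_n$ be the optimal expected revenue. Let $\mathrm{POST}_n$ be the best revenue from posting one price for the raw data.

**Theorem 4 (Optimal Revenue).** *Fix a population. Assume either the setting of Theorem 1, or the analytic model with diffuse tasks.*

*(a) The ratio $\mathrm{OPT}_n/L$ converges to the value of the linear program*
$$\max\sum_w\pi_wt_w\quad\text{s.t.}\quad a^w\in\mathcal P,\quad \langle w,a^w\rangle-t_w\ge\max\{0,\langle w,a^{w'}\rangle-t_{w'}\}\ \ \forall w,w'.$$

*(b) If all tasks are diffuse, then $\mathrm{OPT}_n-\mathrm{POST}_n$ is $o(\log n)$ in the analytic model and $O(\log\log n)$ in the linear model. The latter order is attained by a population with two types.*

When all tasks are exact and generic, $\mathcal P$ contains the cube $[0,1-1/d]^N$. In the limit, the seller thus earns at least $1-1/d$ of what she could earn if the $N$ predictions were separate physical goods. This holds even though any $d$ of them determine the rest.

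We next let the type be the indicator $\mathbf 1_A$ of an unknown nonempty set $A$ of tasks. The *prior-free share* $\rho_n$ is the supremum of the fractions of first-best revenue that one mechanism can collect from every such type. Call a DPP *Gaussian* if its posteriors on $\beta$ are almost surely Gaussian. This class contains linear statistics with Gaussian noise and public lotteries over them, and so includes the products of Ai et al.

**Theorem 5 (Optimal Prior-Free Share).**

*(a) In the linear model with $N\ge d$ generic exact tasks,*
$$\lim_{n\to\infty}\rho_n=\frac{d-1}{d-1/\Gamma},\qquad\text{where }\Gamma=\binom{N+d-1}{d-1}\Big/\binom{2d-1}{d-1}.$$

*(b) Suppose that only Gaussian DPPs are allowed in (a). Then $\liminf_n\rho_n$ and $\limsup_n\rho_n$ are both $(1+o(1))/\log N$ as $N\to\infty$ with $d$ fixed.*

*(c) In either model with $N$ diffuse tasks, $\lim_n\rho_n=1/\sum_{k=1}^N\frac1k$.*

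The optimal mechanism in (a) charges a constant price per requested context. A request for at least $d$ contexts receives a lottery between an aligned-noise product and the raw data. The probability of the raw data grows with the size of the request.

## 6 Conclusion and Discussion

Under information-gain valuations, the seller's power depends on whether buyers know their contexts in advance. In large-sample linear regression with generic known contexts, she can take a share $1-1/d$ of the surplus whichever subset a buyer wants. With diffuse tasks, in both linear and analytic models, she is to first order an ordinary single-good monopolist. The concern that customization skews the division of surplus thus applies mainly to the first kind of market.

The positive result has two limitations. Our sets $G$ have $\log|G|$ exponential in the number of aligned contexts, so the construction needs very large $n$. Also, aligned products convey the fine digits of a prediction, which logarithmic loss rewards and squared loss largely does not.

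Several questions remain. How fast can $N$ grow with $n$ before random exact tasks behave like a diffuse task? What is the value region for exact tasks in nonlinear models? What is it for rational contexts? In the plane, the last question concerns the entropies of $X+rY$ for rational $r$, which are the subject of the arithmetic Kakeya conjecture (Green and Ruzsa, 2019).

# Appendix

## A Omitted Proofs in Section 2

We include the seller's random seed in $D$. We use the standard fact that an integer-valued variable with variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+\frac1{12}))$.

### A.1 Proof of Lemma 1

Write $T=T_x$. In the linear model, let $\gamma$ be the component of $\beta$ orthogonal to $x$, so that $I(T;\gamma)=0$. In the analytic model, let $\gamma=(\beta_2,\dots,\beta_d)$. There $T$ is bounded, and
$$h(T)\ge h(T\mid\gamma)=h(\beta)-h(\gamma)\ge-O(1).$$
So $h(T)$ and $I(T;\gamma)$ are $O(1)$ in both models.

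We have $h(T)\le H([T])+\log\delta$, and $[T]$ has variance $O(\delta^{-2})$. These give $H([T])=L+O(1)$.

The pair $(T,\gamma)$ determines $\beta$. With $\gamma$ fixed, changing $T$ by at most $\delta$ changes every mean label by at most $\delta$. By the chain rule, the two resulting laws of $D$ have KL divergence at most $n\delta^2/2=1/2$, even with adaptive inputs. Convexity of KL divergence gives $I(T;D\mid\gamma,[T])\le1/2$. Therefore
$$\mathtt V(S;x)-I([T];S)=I(T;S\mid[T])\le I(T;\gamma,D\mid[T])\le I(T;\gamma)+\tfrac12.\qquad\square$$

### A.2 Proof of Lemma 2

Let $R=\hat\beta-\beta+W$. Then $(R,\xi)$ is independent of $\beta$, and $\mathbb E\|\hat\beta-\beta\|^2=O(\delta^2)$. We make three comparisons.

First, $S$ determines $T_x+\langle x,R\rangle$. Hence $H([T_x]\mid S)$ and $H([\langle x,R\rangle]\mid S)$ differ by at most $\log2$.

Second, since $\beta$ is standard Gaussian,
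$$0\le H([\langle x,R\rangle]\mid\xi)-H([\langle x,R\rangle]\mid S)\le I(R;\beta+R\mid\xi)\le\tfrac12\mathbb E\|R\|^2=O(1).$$

Third, the integer $[\langle x,R\rangle]-[\langle x,W\rangle]$ has bounded second moment, and thus bounded entropy.

Together these give $H([T_x]\mid S)=H([\langle x,W\rangle]\mid\xi)+O(1)$. Now apply Lemma 1. $\square$

Rescaling $x$ by a factor bounded above and away from zero changes rounded entropies by $O(1)$. So the formula also applies to such multiples of unit vectors.

## B Omitted Proofs in Section 3

### B.1 The Value of Aligned Noise

**Lemma 3.** *Fix $G$ and a context $x$. The output $S_n$ of Algorithm 1 satisfies*
$$\mathtt V(S_n;x)\ge\Big(1-\frac{\log|\langle x,G\rangle|}{\log|G|}\Big)L-O(1).$$
*If $\langle x,\cdot\rangle$ is injective on $G$, then $\mathtt V(S_n;x)=O(\log L)$.*

*Proof.* The noise $W=\sum_k\xi_kg_k$ is bounded. Given $\xi$, the projection $\langle x,W\rangle$ takes at most $|\langle x,G\rangle|^m$ values. Lemma 2 gives the first claim.

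For the second claim, let $\eta>0$ be the smallest gap in $\langle x,G\rangle$. Build $W'$ from the same $\xi$ and fresh draws $g'_k$. The two sequences coincide with probability $|G|^{-m}\le\delta$. Otherwise $|\langle x,g_k-g_k'\rangle|\ge\eta$ for some $k$. Integrating over that $\xi_k$ shows that $|\langle x,W-W'\rangle|\le\delta$ with probability at most $2m\delta/\eta$.

Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality,
$$H([\langle x,W\rangle]\mid\xi)\ge-\log(\delta+2m\delta/\eta)=L-O(\log L).$$
Apply Lemma 2 again. $\square$

**Lemma 4.** *Let $(x_j)_{j\in E}$ be generic. Let $Z,A\subseteq E$ be disjoint with $r=d-|Z|\ge1$, and let $\varepsilon>0$. There is a finite set $G$ with $|G|\ge2$ such that:*

- *$\langle x_j,G\rangle=\{0\}$ for $j\in Z$;*
- *$|\langle x_j,G\rangle|\le|G|^{1/r+\varepsilon}$ for $j\in A$;*
- *$\langle x_j,\cdot\rangle$ is injective on $G$ for all other $j\in E$.*

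*Proof.* The claims are invariant under rescaling the $x_j$, so assume that their coordinates are algebraically independent. Let $\mathbb F$ be the field generated by the coordinates of $(x_j)_{j\in Z}$. Choose a basis $e_1,\dots,e_r\in\mathbb F^d$ of the orthogonal complement of these vectors.

The numbers $c_{ji}=\langle x_j,e_i\rangle$, for $j\notin Z$ and $i\le r$, are algebraically independent over $\mathbb F$. Indeed, completing $(e_i)$ to a basis of $\mathbb F^d$ gives an invertible $\mathbb F$-linear change of variables.

Let $K=r|A|$. Let $\mathcal M_s$ be the set of the $s^K$ monomials in $(c_{ji})_{j\in A,\,i\le r}$ whose exponents are all below $s$. Define
$$G=\Big\{\sum_{i\le r}\sum_{\mu\in\mathcal M_s}u_{i\mu}\,\mu\,e_i\ :\ u_{i\mu}\in\{0,\dots,Q-1\}\Big\}.$$
Distinct monomials are linearly independent over $\mathbb Q$, so $|G|=Q^{rs^K}$. The claim for $Z$ is immediate.

For $j\notin Z$, a point of $G$ projects to $\sum_{i,\mu}u_{i\mu}c_{ji}\mu$. If $j\notin A$, the monomials $c_{ji}\mu$ are all distinct, so the projection is injective. If $j\in A$, the projection is a combination of $\mathcal M_{s+1}$ with coefficients in $\{0,\dots,r(Q-1)\}$. In that case
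$$\frac{\log|\langle x_j,G\rangle|}{\log|G|}\le\frac{(s+1)^K\log(rQ)}{rs^K\log Q},$$
which tends to $1/r$ as $s,Q\to\infty$. $\square$

### B.2 Proof of Theorem 1

**Every limit point lies in $\mathcal P$.** For a DPP, put $a_j=\mathtt V(S;\nu_j)/L$ and $\ell=\inf_x\mathtt V(S;x)/L$. Lemma 1 gives $0\le\ell\le a_j\le1+o(1)$. Theorem 2, proved independently in Appendix C, gives $a_j\le\ell+o(1)$ for diffuse tasks.

Any set $J$ of $d$ generic contexts is a basis, and unit vectors have bounded coefficients in it. Given $([T_{x_j}])_{j\in J}$, the integer $[T_x]$ therefore has $O(1)$ possible values. So, uniformly in $x$,
$$H([T_x]\mid S)\le\sum_{j\in J}H([T_{x_j}]\mid S)+O(1).$$
By Lemma 1, $1-\ell\le\sum_{j\in J}(1-a_j)+o(1)$. In the limit this is condition 3.

**Every point of $\mathcal P$ is a limit.** The set of limits of sequences $a^{(n)}\in\mathcal R_n$ is closed and convex. It contains $\mathbf 1$, by Lemma 2 with $W=0$. It also contains
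$$\mathbf 1_Z+\Big(1-\frac1{d-|Z|}\Big)\mathbf 1_A\tag{2}$$
for all disjoint sets $Z,A$ of exact tasks with $|Z|\le d-1$.

To see this, run Algorithm 1 on the set $G$ of Lemma 4. By Lemma 3, the normalized values tend to $1$ on $Z$ and to $0$ on the exact tasks outside $Z\cup A$. They tend to $0$ on diffuse tasks by bounded convergence, because $\langle x,\cdot\rangle$ is injective on $G$ for $x$ outside finitely many hyperplanes.

On $A$, the values are at least $1-1/r-\varepsilon-o(1)$. We check that they are also at most $1-1/r+o(1)$. Condition on the $e_2,\dots,e_r$ components of all the $g_k$. The $e_1$ components remain independent and uniform on a set of size $|G|^{1/r}$, on which $\langle x_j,\cdot\rangle$ is injective. The collision bound in Lemma 3 then gives entropy at least $L/r-O(\log L)$. Letting $\varepsilon\to0$ yields (2).

It remains to write each $a\in\mathcal P$ as a mixture of these points. If $\ell=1$, then $a=\mathbf 1$. Otherwise write $a=\ell\mathbf 1+(1-\ell)a'$. Then $a'\in[0,1]^N$ vanishes on diffuse tasks, and any $d$ of its exact entries sum to at most $d-1$.

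Order the exact tasks so that $a'$ is nonincreasing. Then $a'=\sum_{k\ge0}\lambda_k\mathbf 1_{\{1,\dots,k\}}$ for a probability vector $\lambda$ with
$$\sum_k\lambda_k\min(k,d)\le d-1.$$
Such vectors $\lambda$ form a simplex cut by one half-space. Each vertex of this set has one of two forms:

- a point mass at some $k\le d-1$;
- a mixture of some $z\le d-2$ and some $k\ge d$, with weight $1-1/(d-z)$ on $k$.

Both give vectors of the form (2). The two inclusions and compactness imply Hausdorff convergence. $\square$

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 2

**Upper bound.** Let $\beta'$ be a conditionally independent copy of $\beta$ given $S$. Put $K=[\langle x_0,\beta\rangle]$ and $K'=[\langle x_0,\beta'\rangle]$, and let $P_S$ be the conditional law of $K$.

We have $\|\beta-\beta'\|\ge(|K-K'|-1)\delta$. So (1) gives
$$\nu\{x:[\langle x,\beta\rangle]=[\langle x,\beta'\rangle]\}\le B\,\kappa(K-K'),\qquad\kappa(j)=\frac3{1+|j|}+\delta.$$
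For $|K-K'|\le1$ this bound is trivial.

Let $\psi_S(k)=\sum_{k'}P_S(k')\kappa(k-k')$. Since
$$H([T_x]\mid S)=-\mathbb E\log\Pr\big([\langle x,\beta'\rangle]=[\langle x,\beta\rangle]\ \big|\ S,\beta\big),$$
Jensen's inequality in $x$ yields
$$\int H([T_x]\mid S)\,d\nu(x)\ge-\log B-\mathbb E\log\psi_S(K).\tag{3}$$

For every $k'$, splitting the following sum at $|k-k'|=1/\delta$ gives
$$\sum_k\kappa(k-k')e^{-\delta|k|}\le3\big(1+2\log(1+1/\delta)\big)+4\delta(1+2/\delta)\le6(L+4).$$
A second use of Jensen's inequality now gives
$$\mathbb E\log\frac{\psi_S(K)e^{-\delta|K|}}{P_S(K)}\le\log\mathbb E\sum_k\psi_S(k)e^{-\delta|k|}\le\log\big(6(L+4)\big).$$
Combining this with (3) and $\delta\,\mathbb E|K|\le2$, we obtain
$$\int H([T_x]\mid S)\,d\nu(x)\ge H(K\mid S)-\log\big(6B(L+4)\big)-2.$$
Finally, $H([T_x])$ is the same for all unit $x$. The claim follows from Lemma 1 and $\log6+2+\frac12<5$.

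**Sharpness.** Let $m=\lfloor\log_2(1/\delta)\rfloor$, and let $b_1,\dots,b_m$ be independent fair bits. Apply Lemma 2 to
$$W=\sum_{k=1}^mb_k2^{-k}\,(-k/m,\,1,\,0,\dots,0).$$
For $x=(1,t,z)$ with $z\in\mathbb R^{d-2}$ and $\|z\|\le1$, we have $\langle x,W\rangle=\sum_kb_kc_k$, where $c_k=2^{-k}(t-k/m)$.

Suppose that $t\in[0,\frac12]$, and let $s=\lfloor tm\rfloor$. Then $\sum_{k>s}|c_k|\le2^{1-s}/m$. The projection lies in $2^s$ intervals of this length. So its rounding takes at most $2/(m\delta)+2^{s+1}=O(1/(L\delta))$ values, and the value of the product is at least $\log L-O(1)$.

Suppose that $t\in[2,3]$. Then $c_k\ge2c_{k+1}$ and $c_m\ge\delta$, so the $2^m$ subset sums are $\delta$-separated. The rounded entropy is $m\log2=L+O(1)$, and the value is $O(1)$.

Take $\nu_1$ and $\nu_2$ uniform on these two sets of directions. $\square$

### C.2 Proof of Theorem 3

Call a family $\mathcal F\subset C^\infty[0,1]$ *$k$-admissible*, for $k\ge1$, if two conditions hold. First, $\sup_{f\in\mathcal F}\|f^{(i)}\|_\infty<\infty$ for every $i$. Second, for some $c>0$ and all $f,g\in\mathcal F$,
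$$\inf_t\sum_{i=0}^k|f^{(i)}(t)-g^{(i)}(t)|\ge c\,\|f-g\|_{C^k},\qquad\text{where }\|f\|_{C^k}=\sum_{i=0}^k\|f^{(i)}\|_\infty .$$
Write $f^\delta$ for the $\delta$-neighborhood of the graph of $f$.

**Fact (Zahl, 2023, Theorem 1.11).** *Let $\mathcal F$ be $k$-admissible and $\eta>0$. The following holds for all small enough $\delta$. If $\mathcal G\subset\mathcal F$ has at most $r/\delta$ members in every $C^k$ ball of radius $r\ge\delta$, then*
$$\Big\|\sum_{f\in\mathcal G}\mathbf 1_{f^\delta}\Big\|_{(k+1)/k}\le\delta^{-\eta}(\delta|\mathcal G|)^{k/(k+1)}.$$

We first show that analytic models are admissible along segments. The proof is the classical Bautin-ideal argument (see Françoise and Yomdin, 1997).

**Lemma 5.** *For any $x_0,x_1\in\Omega$, the functions $t\mapsto f_\beta(x_0+t(x_1-x_0))$, $\beta\in\Theta$, form a $k$-admissible family for some $k$.*

*Proof.* The derivative bounds follow from compactness. For $\theta\in\Theta^2$, let $g(\theta,t)$ be the difference of the two corresponding functions. With $u=(\theta,t)$, expand
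$$\Psi(u,z)=g(\theta,t+z)=\sum_{i\ge0}a_i(u)z^i.$$

Fix $u_0\in\Theta^2\times[0,1]$. The ring of convergent complex power series at $u_0$ is Noetherian. So for some $k$, the germs $a_0,\dots,a_k$ generate the ideal generated by all the $a_i$.

Let $\mathcal I$ be the ideal that $a_0,\dots,a_k$ generate in the Noetherian local ring of convergent series at $(u_0,0)$. Then $\Psi\in\mathcal I+(z^m)$ for every $m$. Krull's intersection theorem gives $\Psi\in\mathcal I$. Hence there are $C,r>0$ with
$$|\Psi(u,z)|\le C\max_{i\le k}|a_i(u)|$$
for all $u$ near $u_0$ and all complex $|z|\le r$. By compactness, one choice of $k\ge1$, $C$ and $r$ works for all $u\in\Theta^2\times[0,1]$.

Let $J(\theta,t)=\sum_{i\le k}|\partial_t^ig(\theta,t)|$. Cauchy's estimates give $J(\theta,t')\le C'J(\theta,t)$ whenever $|t-t'|\le r/2$. Iterating across $[0,1]$ gives $\sup_tJ\le C''\inf_tJ$ uniformly in $\theta$, which is the second condition. $\square$

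The next lemma turns Zahl's inequality into a statement about arbitrary distributions. We need this generality because the seller controls the posterior.

**Lemma 6.** *Let $\mathcal F$ be $k$-admissible. Uniformly over all random elements $F$ of $\mathcal F$,*
$$\int_0^1\big(H([F(0)])-H([F(t)])\big)_+\,dt=o(L).$$

*Proof.* The variable $[F(0)]$ takes $O(1/\delta)$ values $i$, with probabilities $p_i$. For each $i$, independently draw $f_i$ from the law of $F$ given $[F(0)]=i$. Draw an independent index $K$ with law $(p_i)$. Then $f_K$ has the law of $F$, so
$$H([F(t)])\ge H\big([f_K(t)]\ \big|\ (f_i)_i\big)=H(K)-H\big(K\ \big|\ [f_K(t)],(f_i)_i\big).$$
It therefore suffices to prove
$$\int_0^1H(K\mid[f_K(t)])\,dt=o(L)\tag{4}$$
uniformly over $(p_i)$ and over deterministic choices of $f_i\in\mathcal F$ with $[f_i(0)]=i$.

Put the indices with $p_i\le\delta^2$ into one class. Group the others by $\lfloor\log_2p_i\rfloor$ and by $i\bmod5$. There are $O(L)$ classes, so revealing the class of $K$ lowers the entropy in (4) by $O(\log L)$. The first class has probability $O(\delta)$ and contributes $O(\delta L)$.

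Fix any other class $\mathcal C$, and fix $\eta>0$. The values $f_i(0)$, $i\in\mathcal C$, are $4\delta$-separated. A $C^k$ ball containing $s\ge2$ of these functions thus has radius at least $2\delta(s-1)\ge s\delta$. So the Fact applies.

Let $m_i(t)$ count the indices $i'\in\mathcal C$ with $[f_{i'}(t)]=[f_i(t)]$. If a rounding cell contains $s$ of the values $f_i(t)$, then the sum of indicators in the Fact is at least $s$ on that whole cell above $t$. Hence
$$\delta\int_0^1\sum_{i\in\mathcal C}m_i(t)^{1/k}\,dt\le\Big\|\sum_{i\in\mathcal C}\mathbf 1_{f_i^\delta}\Big\|_{(k+1)/k}^{(k+1)/k}\le\delta^{-2\eta}\,\delta|\mathcal C|.$$

Given $K\in\mathcal C$, each index has probability at most $2/|\mathcal C|$. By Jensen's inequality,
$$\int_0^1H(K\mid[f_K(t)],K\in\mathcal C)\,dt\le\int_0^1\mathbb E[\log m_K(t)\mid K\in\mathcal C]\,dt\le k\log(2\delta^{-2\eta}).$$
The left side of (4) is thus at most $2k\eta L+O(\log L)$ for small $\delta$. Since $\eta$ is arbitrary, (4) follows. $\square$

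**The leakage bound.** Take any sequence of DPPs $S_n$, and put
$$\Delta_n(x_0,x)=\big(\mathtt V(S_n;x)-\mathtt V(S_n;x_0)\big)_+/L.$$
These functions are uniformly bounded by Lemma 1. Fix $x_0,x_1\in\Omega$. Apply Lemma 6 to the family of Lemma 5 under each posterior of $\beta$, and average over $S_n$. With Lemma 1, this gives
$$\int_0^1\Delta_n\big(x_0,x_0+t(x_1-x_0)\big)\,dt\to0.$$

Now let $x_1$ and $t$ be independent and uniform. The point $x_0+t(x_1-x_0)$ has a density that is positive on the interior of $\Omega$. By bounded convergence, $\Delta_n(x_0,\cdot)\to0$ in probability under this law. The same then holds under $\nu$, which is absolutely continuous with respect to it.

Two more applications of bounded convergence give $\iint\Delta_n(x_0,x)\,d\nu(x)\,d\nu'(x_0)\to0$. The sequence $S_n$ was arbitrary, so the bound is uniform over DPPs.

**The value of the raw data.** We use the chain-rule argument of Yang and Barron (1999). Let $D_i$ be the first $i$ records, and put $v_i=\mathbb E\operatorname{Var}(T_x\mid x,D_i)$ for an independent uniform $x$. This sequence is nonincreasing.

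Round $\beta$ coordinatewise. Since $f$ is Lipschitz in $\beta$, the KL bound of Lemma 1 gives
$$I(\beta;D)\le H([\beta])+I(\beta;D\mid[\beta])=O(L).$$

Let $\Phi$ be the standard normal distribution function. By Pinsker's inequality for the event $\{y_{i+1}>0\}$, record $i+1$ adds information at least $2\,\mathbb E\operatorname{Var}(\Phi(T_x)\mid x,D_i)$. This is at least a constant times $v_i$, because $T_x$ is bounded. Summing over $i$ gives $v_n=O(L/n)$.

Gaussians maximize entropy for a given variance, and $\nu$ has a bounded density. So
$$\int h(T_x\mid D)\,d\nu(x)\le\tfrac12\log O(L/n)=-L+O(\log L).$$
Since $h(T_x)=O(1)$, we get $\mathtt V(D;\nu)\ge L-O(\log L)$. Lotteries between the raw data and no data now attain the whole segment $\mathcal P$. The leakage bound excludes all other limit points. $\square$

## D Omitted Proofs in Section 5

Except in the proof of Theorem 4(b), we measure values and payments in units of $L$.

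### D.1 Proof of Theorem 4

**(a)** We use the standard discounting argument (see Balcan et al., 2008). Suppose that two bounded value regions containing $0$ are within Hausdorff distance less than $\eta<1$ in the maximum norm. Take an IC and IR menu over one of them, including the null option. Replace each other product by one within $\eta$ in the second region, and multiply all prices by $1-\sqrt\eta$. Let each type choose a favorite option.

Suppose that type $w$ moves from an option with original price $t$ to one with original price $t'$. Adding his two optimality inequalities gives $\sqrt\eta\,(t'-t)\ge-2\eta\|w\|_1$. So every type's payment falls by at most $O(\sqrt\eta)$.

Applying this in both directions to $\mathcal R_n$ and $\mathcal P$ proves (a). It also shows that $\rho_n$ converges to the optimal share over $\mathcal P$.

**(b)** Let $v(S)=\min_j\mathtt V(S;\nu_j)$, and let $\Delta$ be the supremum of $\max_j\mathtt V(S;\nu_j)-v(S)$ over DPPs. Then $\Delta=O(\log L)$ in the linear model and $\Delta=o(L)$ in the analytic model.

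Order the types so that the weights $\alpha_i=\|w^i\|_1$, $i=1,\dots,M$, are nondecreasing. Let type $i$ buy $S_i$ at price $t_i$, and let index $0$ denote the null option. Put $\bar v_i=\max_{r\le i}v(S_r)$.

Choose $r<i$ with $v(S_r)=\bar v_{i-1}$. Type $i$ does not prefer option $r$, so
$$t_i\le t_r+\alpha_i(\bar v_i-\bar v_{i-1})+\alpha_i\Delta.$$
By induction,
$$t_i\le\sum_{r=1}^i\alpha_r(\bar v_r-\bar v_{r-1})+i\alpha_M\Delta.$$
Let $\mu=\max_r\alpha_r\sum_{i\ge r}\pi_i$. Averaging over types bounds the revenue by $\mu\bar v_M+O(\Delta)\le\mu L+O(\Delta+1)$. A posted price earns at least $\mu\,v(D)\ge\mu L-O(\log L)$. This proves the upper bounds.

For tightness, take $\nu_1,\nu_2$ and $S_n$ from Theorem 2, with equally likely types $(1,0)$ and $(0,3)$. Then $\mathrm{POST}_n=\frac32L+O(1)$. Offer $S_n$ at price $\mathtt V(S_n;\nu_1)$ and the raw data at price $3\mathtt V(D;\nu_2)$. For large $n$ this menu is IC and IR, and it earns at least $\frac32L+\frac12\log L-O(1)$. $\square$

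### D.2 Proof of Theorem 5

For the upper bounds, take a limiting mechanism with share $\rho>0$. Let type $\mathbf 1_{\{1,\dots,k\}}$ have utility $U_k\ge0$ and a product with leak $\ell_k\le1$. His value for that product is at least $U_k+\rho k$. The next type can imitate him, so
$$U_{k+1}\ge U_k+\ell_k.\tag{5}$$

**(a) Upper bound.** For $k\ge d$, average condition 3 over the $d$-subsets of $\{1,\dots,k\}$. This gives $U_k+\rho k\le k(d-1+\ell_k)/d$.

Put $\theta=d\rho-(d-1)$ and $z_k=\theta+dU_k/k$. Then $z_k\le\ell_k\le1$. For $Y_k=(d-1)z_k+\theta$, inequality (5) implies
$$(k+1)Y_{k+1}\ge(k+d)Y_k.$$
We have $Y_d\ge d\theta$, $Y_N\le d-1+\theta=d\rho$, and $\prod_{k=d}^{N-1}\frac{k+d}{k+1}=\Gamma$. Hence $\theta\Gamma\le\rho$, which rearranges to $\rho\le(d-1)/(d-1/\Gamma)$.

**(a) Lower bound.** Let $\rho$ equal this bound, so that $\theta=\rho/\Gamma>0$. Set $U_k=\ell_k=0$ for $k<d$ and $U_d=0$. For $k\ge d$, define
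$$\ell_k=\theta+dU_k/k,\qquad U_{k+1}=U_k+\ell_k.$$
The recursion for $Y_k$ now holds with equality. So $\ell_k$ is nondecreasing and $\ell_N=1$.

For each set $A$ of size $k$, offer at price $\rho k$ the product
$$a^A=\begin{cases}\rho\,\mathbf 1_A,&k<d,\\ \ell_k\mathbf 1+(1-\ell_k)(1-1/d)\mathbf 1_A,&k\ge d.\end{cases}$$
It lies in $\mathcal P$ and gives type $\mathbf 1_A$ utility $U_k\ge0$. An option of size $s<k$ gives him at most $U_s+(k-s)\ell_s\le U_k$. He therefore has a favorite option of size at least $k$. Assigning him that option collects at least $\rho k$.

**(c)** Here each product is $\ell\mathbf 1$, and the problem is classical single-good pricing (cf. Eren and Maglaras, 2010). Put $z_k=\rho+U_k/k$, so that $z_k\le\ell_k\le1$. Inequality (5) gives $z_{k+1}\ge z_k+\rho/(k+1)$. Since $z_1\ge\rho$, we get $\rho\sum_{k\le N}1/k\le1$.

For equality, post the price $k$ for the product $\mathbf 1$ with probability $\rho/k$, for $k=1,\dots,N$. A buyer with $k$ tasks pays $\rho k$ in expectation.

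**(b)** The mechanism in (c) uses only lotteries between the raw data and no data. These are Gaussian, which gives the lower bound.

For the upper bound, take a Gaussian DPP. Let $\sigma_x$ be the posterior standard deviation of $T_x$, and let $\sigma_*=\max_{\|x\|=1}\sigma_x$. The entropy bounds of Appendix A give
$$H([T_x]\mid S)=\mathbb E\log_+(\sigma_x/\delta)+O(1).$$

The map $x\mapsto\sigma_x$ is a seminorm, and any $d$ of the contexts form a basis. So there is a constant $c'>0$ such that, for each posterior, all but at most $d-1$ contexts have $\sigma_{x_j}\ge c'\sigma_*$.

Define the leak here by $\ell=1-\mathbb E\log_+(\sigma_*/\delta)/L\le1$. Lemma 1 gives, for all $j$ and all $k\ge d$,
$$a_j\ge\ell-o(1),\qquad\sum_{j\le k}a_j\le d-1+(k-d+1)\ell+o(1).$$
Take mechanisms whose shares tend to $\rho=\limsup_n\rho_n$. All their normalized values, payments and leaks are bounded, so we may pass to a convergent subsequence. In the limit (5) holds, and for $k\ge d$,
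$$z_k:=\frac{U_k+\rho k-d+1}{k-d+1}\le\ell_k\le1.$$

By (5), $z_{k+1}\ge z_k+\rho/(k-d+2)\ge z_k+\rho/k$. Also $z_k\ge0$ for $k\ge k_0=\lceil d/\rho\rceil$. Hence $\rho\log(N/k_0)\le1$.

Either $\rho\le1/\log N$, or $k_0\le d\log N+1$. In both cases $\rho\le(1+o(1))/\log N$. $\square$
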